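# Learning Model Predictive Control for Iterative Tasks: The Convex Safe Set Needs Fewer Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing the sampled safe set of a Learning Model Predictive Controller (LMPC) by its convex hull makes each control step cheaper. We show that it also reduces the number of times the task must be executed. Consider an unconstrained linear quadratic task for a controllable single-input plant of order $n\ge2$, with sampling period $\Delta$ and a fixed horizon $N>n$. In the worst case, the sampled safe set needs $\Omega(\Delta^{-2n})$ iterations to reach a given accuracy. The convex safe set needs $O(\Delta^{-2n+1/(n-1)})$. A bound on the growth of the convex safe set, valid under arbitrary convex constraints, shows that it needs $\Omega(\Delta^{-2n+1})$ iterations. For second-order plants the count is therefore $\Theta(\Delta^{-3})$ with the convex hull and $\Omega(\Delta^{-4})$ without it.

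## 1. INTRODUCTION

An LMPC repeats a task and builds its terminal set and terminal cost from the trajectories it has recorded. In Rosolia and Borrelli (2017a) each prediction must end at a recorded state, which gives a mixed-integer program. For linear systems, Rosolia and Borrelli (2017b) allow any convex combination of recorded states. They present this as a way to save computation while keeping the same guarantees.

The closest later work is Rosolia et al. (2023). Under a constraint qualification, they prove that fixed points of the convex scheme are optimal and that the cost strictly decreases until the optimum is reached. They do not count iterations. Improving a trajectory over overlapping time windows is an older idea. It appears in the algorithm of Howson and Sancho (1975), in local pursuit (Shao and Hristu-Varsakelis, 2005), and in Schwarz decomposition, for which Na et al. (2022) prove linear convergence. These methods have no learned safe set. We know of no earlier comparison of the number of iterations required by the two safe sets.

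Our objective is to make this comparison. Each iteration is an experiment on the plant, so a faster processor cannot remove it. We keep the horizon fixed and let the sampling period shrink, so that the task is long compared with the prediction.

The contributions are the following.

- *(i)* [*safe set growth*] In $k$ iterations the convex safe set expands by at most $\sqrt{k}$ times an explicit ellipsoid (Theorem 1).
- *(ii)* [*lower bound*] The convex LMPC needs $\Omega(\Delta^{-2n+1})$ iterations. If $N\le n$, no number of iterations suffices (Theorem 2).
- *(iii)* [*upper bound*] If $N>n$, then $O(\Delta^{-2n+1/(n-1)})$ iterations suffice, from every initial trajectory (Theorem 3).
- *(iv)* [*separation*] The sampled LMPC needs $\Omega(\Delta^{-2n})$ iterations, even when it stores all past data and solves every mixed-integer program exactly (Theorem 4).

The main results are *(iii)* and *(iv)*. Informally, the convex hull lets the terminal state slide along a recorded trajectory by a fraction of a step. This drives the Hamiltonian to zero, which enforces the one costate equation that a short prediction barely sees. The link between free timing and energy conservation is familiar in discrete mechanics (Kane et al., 1999).

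Section 2 defines the controllers and the iteration count. Sections 3 and 4 treat the convex and the sampled safe set. Section 5 applies the results to the double integrator.

## 2. PROBLEM FORMULATION

Consider the system and stage cost
$$x_{t+1}=Ax_t+Bu_t,\quad x_t\in\mathcal X,\ u_t\in\mathcal U,\qquad h(x,u)=x'Qx+u'Ru,$$
where $Q,R\succ0$ and $\mathcal X,\mathcal U$ are closed convex sets containing the origin. Every iteration starts at $x_S$. Iteration $0$ is a given feasible trajectory of finite cost. Let $J_t^j$ be the realized cost-to-go from the state $x_t^j$ of iteration $j$. Write $J^j=J_0^j$, and let $J^*$ be the optimal cost.

### 2.1 Safe Sets and Terminal Costs

Put $(x^i_\infty,J^i_\infty)=(0,0)$, so that the data set
$$\mathcal D^j=\{(x_t^i,J_t^i): i\le j,\ 0\le t\le\infty\}$$
is compact. At time $t$ of iteration $j$, the controller minimizes
$$\sum_{k=0}^{N-1}h(x_{k|t},u_{k|t})+J \tag{1}$$
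subject to the dynamics, the constraints and $x_{0|t}=x_t^j$. It then applies $u_{0|t}$. We call a minimizer a *plan*.

The *sampled LMPC* requires $(x_{N|t},J)\in\mathcal D^{j-1}$, with ties broken arbitrarily. The *convex LMPC* requires $(x_{N|t},J)\in\operatorname{conv}\mathcal D^{j-1}$. Equivalently, it uses the barycentric terminal cost
$$P^{j-1}(x)=\min\{J:(x,J)\in\operatorname{conv}\mathcal D^{j-1}\},$$
whose domain is the convex safe set $\mathcal{CS}^{j-1}$.

### 2.2 Iteration Count

Lemma 1 and Theorem 1 hold in the generality above. The other lemmas and theorems use the following assumption.

**Assumption 1.** The state dimension is $n\ge2$, the input is scalar, and there are no constraints. Moreover $A=I+\Delta F$ and $B=\Delta b$ with $(F,b)$ controllable, and $h=\Delta\ell$ with $\ell=x'Qx+u^2$.

Let $T_{CS}(\varepsilon,\Delta)$ be the least $k$ such that the convex LMPC achieves
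$$J^k-J^*\le\varepsilon J^0$$
for every $x_S$ and every initial trajectory. Define $T_{SS}$ in the same way for the sampled LMPC. Throughout, $N$ is fixed, $\Delta$ is sufficiently small, and positive constants $c,C$ do not depend on $\Delta$.

### 2.3 Extremals

Use controller canonical coordinates, and write $x^{[i]}$ for the $i$-th component of $x$. With $y=x^{[1]}$ and $Dy_t=(y_{t+1}-y_t)/\Delta$, the state is $x=(y,Dy,\dots,D^{n-1}y)$. Over a bounded number of steps, a unit change of the input changes $x$ by $O(\Delta)$ and $y$ by $O(\Delta^n)$.

For $\xi=(x,p)$ put
$$u=-b'p,\qquad f=Fx+bu,\qquad g=F'p+Qx,\qquad \mathcal H=\ell+2p'f.$$
Then $\nabla_x\mathcal H=2g$ and $\nabla_p\mathcal H=2f$. The Hamiltonian system is
$$\dot x=f,\qquad \dot p=-g. \tag{2}$$
The *reduced system* is (2) without the equation for $\dot p^{[1]}$. It gives a triangular linear bijection between $\xi$ and $(Y,\dot Y,\dots,Y^{(2n-1)})$, where $Y=x^{[1]}$. Only the top derivative involves $p^{[1]}$:
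$$Y^{(2n-1)}=(-1)^np^{[1]}+l(\xi), \tag{3}$$
with $l$ linear and independent of $p^{[1]}$.

Let $N>n$. A plan is optimal between its endpoints, so it is a *discrete extremal*:
$$u_k=-b'\lambda_{k+1},\qquad \lambda_k=\lambda_{k+1}+\Delta(F'\lambda_{k+1}+Qx_k),\qquad 0\le k<N. \tag{4}$$
On $(x_k,\lambda_{k+1})$, the operator $D$ acts as the matrix of (2) plus $O(\Delta)$. Hence the matrix relating $(x_0,\lambda_1)$ to $(y_0,\dots,D^{2n-1}y_0)$ is within $O(\Delta)$ of the bijection above.

Let $\Pi$ be the stabilizing solution of the continuous-time Riccati equation. The discrete-time solution tends to $\Pi$, by the implicit function theorem applied to the discrete equation divided by $\Delta$. Optimal costs and trajectories therefore converge as $\Delta\to0$.

## 3. LMPC WITH THE CONVEX SAFE SET

### 3.1 Growth of the safe set

Fix an iteration $j$ and drop its index from states and inputs. Let $\Phi(x)$ be the optimal value of (1) from $x$, and set
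$$d_0=J^{j-1}-\Phi(x_0),\qquad d_{t+1}=\Phi(x_t)-h(x_t,u_t)-\Phi(x_{t+1}).$$

We use the feasible candidates of Rosolia and Borrelli (2017b). At $t=0$ the candidate $\tilde u_{\cdot|0}$ follows iteration $j-1$. At $t\ge1$ it shifts the previous plan and appends the convex combination of recorded inputs that corresponds to its terminal state. By convexity of $h$, the candidate at time $t$ costs at most $\Phi(x_t)+d_t$.

**Lemma 1.** We have $\sum_k|u_{k|t}-\tilde u_{k|t}|_R^2\le d_t$. Moreover $J_t^j\le\Phi(x_t)$ and $\sum_td_t\le J^{j-1}-J^j$.

**Proof:** The objective minus $\sum_k|u_{k|t}|_R^2$ is convex in the inputs, and the feasible set is convex. This gives the first claim, and in particular $d_t\ge0$. The other claims follow by telescoping, since $\Phi\ge0$. ∎

**Theorem 1.** Let
$$V_i=\sum_{k<i}A^kBR^{-1}B'(A')^k,\qquad \Gamma_N=\sum_{i=1}^{N-1}V_i.$$
For every vector $e$ and every $k\ge1$,
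$$\max_{\mathcal{CS}^k}e'x\le\max_{\mathcal{CS}^0}e'x+\sqrt{k\,(J^0-J^k)\,e'\Gamma_Ne}.$$

**Proof:** Follow the successive predictions of a state $x_s^j$. The first lies in $\mathcal{CS}^{j-1}$: it is $x_{N|s-N}$ if $s\ge N$, and the candidate's value $x_s^{j-1}$ otherwise. The prediction is then revised at the nonnegative times $s-i$ with $1\le i<N$, after which it equals $x^j_s$.

By Lemma 1, the revision at time $s-i$ changes $e'x_s$ by at most $(d_{s-i}\,e'V_ie)^{1/2}$. By Cauchy–Schwarz, iteration $j$ raises the maximum of $e'x$ by at most $((J^{j-1}-J^j)\,e'\Gamma_Ne)^{1/2}$. Sum over $j$ and apply Cauchy–Schwarz again. ∎

**Theorem 2.** Let Assumption 1 hold and let $\varepsilon$ be small enough, independently of $\Delta$. Then $T_{CS}\ge c\Delta^{1-2n}$. If $N\le n$, then $T_{CS}=\infty$.

**Proof:** Take $x_S=(0,1,0,\dots,0)$. The continuous-time optimal output starts at zero with positive slope, so its maximum $Y_{\max}$ is positive. Let $y^0$ sample a smooth compactly supported function that equals $s$ near $s=0$ and never exceeds $Y_{\max}/2$. Then $J^0\le C$.

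The gap $J^k-J^*$ equals the cost of $y^k-y^*$, which is at least $c\sup_t|y^k_t-y^*_t|^2$. So accuracy $\varepsilon$ requires $\max_ty_t^k\ge3Y_{\max}/4$. Apply Theorem 1 with $e=(1,0,\dots,0)$. Here $e'\Gamma_Ne=O(\Delta^{2n-1})$. It vanishes when $N\le n$, because $e'A^iB=0$ for $i\le n-2$. ∎

### 3.2 Closed-loop costates

From now on Assumption 1 holds and $N>n$. The map from inputs to terminal states is onto. By the subdifferential chain rule (Rockafellar, 1970, Theorems 23.8–23.9), each plan satisfies (4) with $2\lambda_{N|t}\in\partial P^{j-1}(x_{N|t})$. Adding the subgradient inequalities along the plan gives $2\lambda_{0|t}\in\partial\Phi(x_t)$.

Put $p_t=\lambda_{1|t}$ and $\xi_t=(x_t,p_t)$, and let $f_t,g_t$ be the values of $f,g$ at $\xi_t$. Then $f_t=Dx_t$ and $q_t:=\lambda_{0|t}=p_t+\Delta g_t$. Define
$$\eta_t^2=\Delta^{1-2n}d_{t+1},\qquad \eta^2=\sum_t\eta_t^2,\qquad E_t=D^{2n-1}y_t,\qquad K_t=\mathcal H(\xi_t)+\Delta f_t'g_t .$$
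The quantity $K$ is the usual modified energy of the symplectic Euler method (Hairer et al., 2006).

**Lemma 2.** With $r_t=q_{t+1}-p_t$,
$$p_{t+1}=p_t-\Delta g_{t+1}+r_t,\qquad |r_t^{[i]}|\le C\Delta^{i-1}\eta_t, \tag{5}$$
$$E_t=(-1)^np_t^{[1]}+l(\xi_t)+O(\Delta|\xi_t|+\eta), \tag{6}$$
$$K_{t+1}-K_t=r_t'(f_t+f_{t+1}), \tag{7}$$
$$|K_t|\le\Delta^{2n-2}\eta_t^2+\Delta|f_t'g_t|+2|r_t'f_t|. \tag{8}$$

**Proof:** The identity in (5) restates the definition of $r_t$. On their $N-1\ge n$ common steps, the plans at times $t+1$ and $t$ differ by an extremal with $\delta x_0=0$ and $\delta\lambda_0=r_t$. By Lemma 1, $|\delta u_k|\le\beta:=\Delta^{n-1}\eta_t$. Hence $\delta x_k$ and $\delta\lambda_k^{[n]}$ are $O(\beta)$ for $1\le k\le n$. For $i\ge2$, row $i$ of (4) reads
$$\delta\lambda^{[i-1]}_{k+1}=(\delta\lambda^{[i]}_k-\delta\lambda^{[i]}_{k+1})/\Delta+O(\beta).$$
Downward induction on $i$ gives $\delta\lambda_k^{[i]}=O(\Delta^{i-n}\beta)$ for $n-i<k\le n$. Running (4) from $k=n$ back to $k=0$ preserves these bounds, which proves (5).

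The inputs $u_t,\dots,u_{t+n-1}$ differ by $O(\Delta^{n-1}\eta)$ from those planned at time $t$. Thus $y_t,\dots,y_{t+2n-1}$ differ from their planned values by $O(\Delta^{2n-1}\eta)$. Now (6) follows from (3) and its discrete version.

Since $\mathcal H$ is quadratic,
$$\mathcal H(\xi_{t+1})-\mathcal H(\xi_t)=\Delta(g_t+g_{t+1})'f_t+(f_t+f_{t+1})'(r_t-\Delta g_{t+1}),$$
which is (7). Finally, convexity of $\Phi$ gives
$$2\Delta q_t'f_t\le\Phi(x_{t+1})-\Phi(x_t)\le2\Delta q_{t+1}'f_t.$$
Equivalently,
$$\mathcal H(\xi_t)+2\Delta f_t'g_t\le-d_{t+1}/\Delta\le\mathcal H(\xi_t)+2r_t'f_t,$$
which implies (8). ∎

Over a unit of time, (5) bounds $\sum r_t^{[1]}$ only by $C\eta\Delta^{-1/2}$. Relations (7) and (8) give a better bound.

**Lemma 3.** Let $\eta\le1$ and $\theta>0$. Let $I$ be an interval of at most $1/\Delta$ indices on which $|\xi_t|\le1$, $E_t$ has constant sign and $|E_t|\ge\theta$. For every integer $k_0\ge1$,
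$$\Big|\sum_{t\in I}r_t^{[1]}\Big|\le C_\theta\big(\eta\sqrt{k_0}+\Delta^{2-n}k_0^{1-n}\big).$$

**Proof:** Let $v=Dy$ and $m=2n-2$, so that $D^mv=E$ and $f=(v,\dots,D^{n-1}v)$. Wherever $D^{i+1}v$ has constant sign, $D^iv$ changes sign at most once. Hence $I$ splits into at most $2^m$ intervals on which $v$ has constant sign and $|v|$ is monotone. It suffices to treat one of them. Let $k=k(t)$ be the distance from $t$ to the end at which $|v|$ is smallest.

We claim that for $k\ge m$,
$$|v_t|\ge c(k\Delta)^m,\qquad |D^iv_t|\le C(k\Delta)^{-i}|v_t|\quad(i<m). \tag{9}$$
On the interval $I'$ between $t$ and that end we have $|v|\le|v_t|$. An $m$-th difference of $v$ in $I'$ with step $k'=\lfloor k/m\rfloor$ is a sum of $(k')^m$ terms $\Delta^mE_s$ with $s\in I'$. Thus $2^m|v_t|\ge\theta(k'\Delta)^m$, which is the first bound.

For the second, let $\pi$ be the polynomial of degree less than $m$ with $D^i\pi_t=D^iv_t$ for $i<m$. By (6), $E$ is bounded, so $|v-\pi|\le C(k\Delta)^m\le C|v_t|$ on $I'$. Therefore $|\pi|\le C|v_t|$ on $I'$. Lagrange interpolation at $m$ points of $I'$ with spacing $k'$ gives the second bound.

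In particular, $v_{t+1}/v_t=1+O(1/k)$. Put $\kappa_t=K_t/v_t$. From (5), (8), (9) and $k\Delta\le1$,
$$|\kappa_t|\le C(\eta_t+\Delta^{2-n}k^{1-n}).$$
When $k$ exceeds a suitable constant $k_1$ and $t+1$ lies in the same interval, divide (7) by $v_t+v_{t+1}$. The components $i\ge2$ contribute $O(\eta_tk^{1-i})$, so
$$r_t^{[1]}=\tfrac12(\kappa_{t+1}-\kappa_t)+O\big((|\kappa_t|+|\kappa_{t+1}|+\eta_t)/k\big).$$
Sum this over $k\ge k_0+k_1$. The first term telescopes, and $\sum\eta_t/k\le C\eta$. The total is at most $C(\eta+\Delta^{2-n}k_0^{1-n})$. The remaining $O(k_0)$ indices contribute at most $C\eta\sqrt{k_0}$ by (5). ∎

### 3.3 Convergence properties

**Theorem 3.** Let Assumption 1 hold and $N>n$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all sufficiently small $\Delta$,
$$T_{CS}(\varepsilon,\Delta)\le C_\varepsilon\,\Delta^{-2n+1/(n-1)}.$$

**Proof:** Scaling the initial trajectory scales every iteration, so we may take $J^0=1$. It suffices to show that
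$$J^j-J^*>\varepsilon\quad\text{implies}\quad J^{j-1}-J^j\ge c_\varepsilon\Delta^{2n-1/(n-1)}.$$
Suppose not. Then there is a sequence of iterations, taken from runs with $\Delta\to0$, such that $J^j-J^*>\varepsilon$ and $\eta^2=o(\Delta^{(n-2)/(n-1)})$. We can then choose integers $k_0$ with
$$\eta^2k_0\to0,\qquad k_0\Delta^{(n-2)/(n-1)}\to\infty.$$
With this choice the bound of Lemma 3 tends to zero.

*Step 1: a continuous limit exists.* Fix $T>0$, and divide all states, inputs and costates by $M=\max(1,\max_{t\Delta\le T}|\xi_t|)$. This can only decrease $\eta$. By (5), every component of $\xi$ except $p^{[1]}$ changes by $O(\Delta)$ per step. By (5) and (6), $E$ changes by $o(1)$ per step.

Suppose that, along a subsequence, $E$ changes by at least a fixed amount $5\theta$ over intervals whose duration tends to zero. At one endpoint $|E|\ge 5\theta/2$. Moving inward from it, we find a subinterval on which $E$ has constant sign, $|E|\ge\theta$, and $E$ changes by at least $\theta$. On that subinterval $\xi$ changes by $o(1)$, by (5) and Lemma 3. This contradicts (6).

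Hence $E$ is asymptotically equicontinuous, and by (6) so is $\xi$. A subsequence converges uniformly on $[0,T]$ to a continuous function $\xi$. The limit solves the reduced system by (5), and satisfies $\mathcal H(\xi)=0$ by (8).

If $M\to\infty$, the rescaled cost tends to zero, so $x\equiv0$ in the limit. The reduced system then gives $\xi\equiv0$, whereas $\max|\xi|=1$. So $M$ is bounded for each $T$, and the rescaling is unnecessary. A diagonal subsequence converges locally uniformly on $[0,\infty)$ to a limit with the same properties and cost at most one.

*Step 2: the limit solves (2).* All components except $p^{[1]}$ are $C^1$. The function $\mathcal H$ is affine in $p^{[1]}$ with coefficient $2\dot Y$. Where $\dot Y\ne0$, the equation $\mathcal H=0$ therefore makes $p^{[1]}$ a $C^1$ function. Differentiating it gives $\dot Y(\dot p^{[1]}+g^{[1]})=0$, which is the missing equation.

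By (3), $Y$ is $C^{2n-1}$. At an accumulation point of zeros of $\dot Y$, Rolle's theorem gives $\dot Y=\dots=Y^{(2n-1)}=0$. There $f=0$, so $\ell=\mathcal H=0$. Thus $Y=0$ as well, and $\xi=0$.

On the open set $\{\xi\neq0\}$ the zeros of $\dot Y$ are therefore isolated, and (2) extends across them by continuity. A nonzero solution of (2) cannot tend to zero in finite time. So this set is empty or all of $[0,\infty)$, and (2) holds everywhere.

*Step 3: the cost converges to the optimum.* The function $\psi=p-\Pi x$ solves the antistable equation $\dot\psi=-(F-bb'\Pi)'\psi$. Also $b'\psi=-u-b'\Pi x$ is square integrable. Controllability forces $\psi=0$, so the limit is the optimal trajectory.

Since $\Phi(0)=0$, Lemma 1 and convexity give $J_t^j\le\Phi(x_t)\le2q_t'x_t$. Splitting the cost at time $T$,
$$\limsup J^j\le x(0)'\Pi x(0)+x(T)'\Pi x(T).$$
Letting $T\to\infty$ gives $J^j-J^*\to0$, a contradiction. ∎

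**Remark 1.** The proof is unchanged if the controller keeps only the most recent trajectory.

## 4. LMPC WITH THE SAMPLED SAFE SET

We construct an initial trajectory for which, during $c\Delta^{-2n}$ iterations, the best recorded terminal state is always $x_{t+N}^{j-1}$. We first study the iteration in which this choice is imposed. It is a Gauss–Seidel sweep, and treating such a sweep as a slow evolution equation goes back to Garabedian (1956).

### 4.1 The sweep

Identify a trajectory with its output $y$. Let $\|y\|^2=\langle y,y\rangle$ be its cost, and let $\|y\|_2^2=\Delta\sum y_t^2$. The stage cost $\ell$ is a positive definite form in $(y,\dots,D^ny)$. For finitely supported $z$ with $z_0=\dots=z_{n-1}=0$, summation by parts gives
$$\langle y,z\rangle=\Delta\sum_sz_s(L_\Delta y)_s.$$
Here $(L_\Delta y)_{t+n}$ is a polynomial in $D$ of degree $2n$, applied to $y$ at $t$. Its coefficients converge to those of the Euler–Lagrange operator $L=(-1)^n\partial^{2n}+\cdots$.

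With both endpoints fixed, the plan at time $t$ can change only the outputs indexed by $W_t=\{t+n,\dots,t+N-1\}$. The sweep is therefore the linear map $Gy=\lim_t z^t$ defined by
$$z^{-1}=y,\qquad z^t=z^{t-1}+\delta^t,\qquad \operatorname{supp}\delta^t\subset W_t,\qquad L_\Delta z^t=0\ \text{ on }W_t.$$

To control the tail of the trajectory we use the weights $w_t=e^{t\Delta}/\cosh(t\Delta-s_0)$, with $s_0\ge0$. Each is bounded and increasing. Uniformly in $s_0$ we have $|D^iw|\le C_iw$, and likewise for $1/w$. Put
$$|y|_k=\sup_w\sum_{i\le k}\|wD^iy\|_2.$$
By the Leibniz rule, $\sup_w\|wy\|$ is equivalent to $|y|_n$. Taking $s_0=t\Delta$ gives
$$\Delta\sum_{k\ge t}y_k^2\le e^{-2t\Delta}|y|_0^2,\qquad y_t^2\le Ce^{-2t\Delta}|y|_0|y|_1, \tag{10}$$
where the second bound follows by telescoping $(wy)^2$.

The left shift is a contraction for the norm $\|wy\|_2$, so $D$ generates a contraction semigroup. Every such generator satisfies the inequality of Kallman and Rota (1970), here $\|wDy\|_2^2\le4\|wy\|_2\|wD^2y\|_2$. Iterating it gives, for each $\beta>0$,
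$$\sum_{i<2n}\|wD^iy\|_2\le\beta\|wD^{2n}y\|_2+C_\beta\|wy\|_2. \tag{11}$$

**Lemma 4.** Let $y$ have finite cost, $z=Gy$ and $\alpha_t=\Delta^{-2n}\max|\delta^t|$. For every weight $w$,
$$\|wD^{2n}z\|_2\le C(\|w\alpha\|_2+\|wz\|), \tag{12}$$
$$\|wz\|^2+c\Delta^{2n}\|w\alpha\|_2^2\le\|wy\|^2+C\Delta^{2n}\|wz\|^2. \tag{13}$$

**Proof:** We have $\sum\|\delta^t\|^2\le\|y\|^2$, and the windows have bounded overlap. So all the norms are finite and $z^t\to z$ in norm. Let $\bar\alpha_t=\alpha_t+\dots+\alpha_{t+N-1}$. Then
$$z-z^t=O(\Delta^{2n}\bar\alpha_t)\quad\text{on }\{t,\dots,t+N+n-1\}. \tag{14}$$
Hence $(L_\Delta z)_{t+n}=O(\bar\alpha_t)$, and (11) gives (12).

Next,
$$\|wz^t\|^2-\|wz^{t-1}\|^2=2\langle wz^t,w\delta^t\rangle-\|w\delta^t\|^2.$$
Since $W_t$ has bounded size, $\|w\delta^t\|^2\ge c\Delta^{2n+1}w_t^2\alpha_t^2$. On $W_t$ we have $L_\Delta z^t=0$. By the Leibniz rule, $L_\Delta(wz^t)$ there contains only differences of $z^t$ of order below $2n$, with coefficients $O(w_t)$. By (14), these equal the differences of $z$ up to $O(\Delta\bar\alpha_t)$. Therefore
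$$\sum_t|\langle wz^t,w\delta^t\rangle|\le C\Delta^{2n}\|w\alpha\|_2\Big(\sum_{i<2n}\|wD^iz\|_2+\Delta\|w\alpha\|_2\Big).$$
Now (11) with small $\beta$, (12) and Young's inequality give (13). ∎

Call a family of sequences $y$, indexed by $\Delta$, *regular* if $D^iy_t=O(e^{-t\Delta})$ for every $i$ and $L_\Delta y$ vanishes on an initial time interval of fixed positive length. We extend $L_\Delta y$ to the left by zero.

**Lemma 5.** There is $\gamma>0$ with the following property. If $y$ is regular, then $a=\Delta^{-2n}(Gy-y)$ is regular, and for every $i$,
$$D^i(a+\gamma L_\Delta y)_t=o(1)\,e^{-t\Delta}\quad\text{as }\Delta\to0,\text{ uniformly in }t.$$

**Proof:** Regularity gives $\delta^0=0$. For $t\ge1$, $L_\Delta z^{t-1}$ vanishes on $W_t$ except possibly at the last index. Hence $\delta^t=\beta_t\varphi^t$, where $\varphi^t$ is supported on $W_t$ and $\Delta^{2n}L_\Delta\varphi^t=(0,\dots,0,1)$ there. The $\varphi^t$ are translates of one vector $\varphi$. This vector converges as $\Delta\to0$, because $\Delta^{2n}L_\Delta\to(2-S-S^{-1})^n$, with $S$ the shift.

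Put $c_k=\Delta^{2n-1}\langle\varphi^0,\varphi^k\rangle$. The condition $\langle z^t,\varphi^t\rangle=0$ reads
$$\sum_{k\ge0}c_k\beta_{t-k}=-\Delta^{2n}\sum_s\varphi^t_s(L_\Delta y)_s.$$
The polynomial $c(\zeta)=\sum_{k\ge0}c_k\zeta^k$ has bounded degree and convergent coefficients, and $\lim c_0>0$. The Gram matrix of the $\varphi^t$ is positive semidefinite. So $\operatorname{Re}c(\zeta)\ge c_0/2$ on the unit circle, and hence on the disc. The coefficients of $1/c(\zeta)$ therefore decay geometrically, uniformly in $\Delta$.

Thus $a$ is the convolution of $-L_\Delta y$ with a kernel that decays geometrically and looks at most $N$ steps ahead. The kernel has total mass $(\sum\varphi)^2/c(1)$. The claims follow, with $\gamma$ the limit of this mass.

To see that $\gamma>0$, number the window $1,\dots,m$. The function
$$\pi(s)=\frac1{(2n)!}\prod_{i=0}^{n-1}(s+i)(m+1+i-s)$$
vanishes at the $n$ indices on either side of the window and satisfies $(2-S-S^{-1})^n\pi=1$. By symmetry of this operator, $\sum\varphi\to\pi(m)>0$. ∎

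### 4.2 Convergence properties

**Theorem 4.** Let Assumption 1 hold, let $N>n$, and let $\varepsilon$ be small enough, independently of $\Delta$. Then $T_{SS}\ge c\Delta^{-2n}$. Consequently,
$$T_{SS}/T_{CS}\ge c_\varepsilon\Delta^{-1/(n-1)}.$$

**Proof:** *Step 1: the initial trajectory.* Choose a smooth $Y_0$ with $\dot Y_0<0$, such that $LY_0=0$ on some interval $[0,s_1]$ and $Y_0=e^{-s}$ for $s\ge1$. Near zero one can take a solution with value $1$ and slope $-1$. Let $\chi$ be smooth, equal to $0$ on $[0,s_1]$ and to $1$ on $[1,\infty)$. Set
$$Y=Y_0+\chi\,\omega^{-n}e^{-s}\cos\omega s,$$
$$\rho:=LY=\chi\,\omega^ne^{-s}\cos\omega s+O(\omega^{n-1}e^{-s}).$$
For large $\omega$ we have $-\dot Y\ge ce^{-s}$ and $\int_s^\infty\rho^2\ge c\omega^{2n}e^{-2s}$. Integration by parts gives $|\int_s^\infty\rho\dot Y|\le C\omega^{n-1}e^{-2s}$. We can therefore fix $\omega$ so that
$$\Big|\frac{\rho(s)}{\dot Y(s)}\int_s^\infty\rho\dot Y\Big|\le\frac12\int_s^\infty\rho^2\qquad\text{for all }s\ge0. \tag{15}$$

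Let $(x,p)$ correspond to $Y$ through the reduced system. Let $Z$ be a smooth decaying output with state $x_Z$, and write $\ell(Y,Z)$ for the bilinear form of $\ell$. Differentiating $p'x_Z$ gives
$$\int_s^\infty\ell(Y,Z)=p(s)'x_Z(s)+\int_s^\infty\rho Z. \tag{16}$$
Taking $Z=\dot Y$ yields $\mathcal H(s)=-2\int_s^\infty\rho\dot Y$.

Let $y^0$ be the samples of $Y$, modified as follows. Using a smooth cutoff supported in $[0,s_1)$, replace them near zero by the solution of $L_\Delta y=0$ with $D^iy_0=Y^{(i)}(0)$ for $i<2n$. By convergence of Euler's method, all differences of this solution converge to the derivatives of $Y$ on $[0,s_1]$. So $y^0$ is regular, and $D^iy_t^0=Y^{(i)}(t\Delta)+o(1)e^{-t\Delta}$ for each $i$.

*Step 2: the sweep moves slowly.* Let $y^j=G^jy^0$ and $a^j=\Delta^{-2n}(y^{j+1}-y^j)=G^ja^0$. Restrict to $j\Delta^{2n}\le\tau\le1$. From here on, $o(1)$ denotes a quantity that tends to zero as $(\tau,\Delta)\to0$, uniformly in all indices.

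By (13), these powers $G^j$ are uniformly bounded in $|\cdot|_n$. By Lemma 5, both $a^0$ and $\Delta^{-2n}(Ga^0-a^0)$ are regular. Summing increments gives
$$|y^j-y^0|_n\le C\tau,\qquad |a^j-a^0|_n\le C\tau,\qquad |a^j+\gamma\rho|_n=o(1), \tag{17}$$
where $\rho$ also denotes its samples.

Since $\|wy^{j-1}\|^2-\|wy^j\|^2=O(\Delta^{2n})$, (13) gives $|\alpha|_0\le C$ in each sweep. Hence $\alpha_t\le C\Delta^{-1/2}e^{-t\Delta}$, and $|y^j|_{2n}\le C$ by (12). Applying (11) and (10) to $y^j-y^0$ gives
$$D^iy_t^j=Y^{(i)}(t\Delta)+o(1)e^{-t\Delta}\qquad(i<2n). \tag{18}$$
By (14), the same holds for the sweep's plan at time $t$. By Section 2.3, its terminal costate is $\lambda=p(s)+o(1)e^{-s}$, where $\nu=t+N$ and $s=\nu\Delta$.

*Step 3: the sampled LMPC performs the sweep.* Suppose it has done so before time $t$ of iteration $j$. Compare the terminal choice $x_\nu^{j-1}$ with a recorded $x_k^i$, where $i<j$ and $(i,k)\ne(j-1,\nu)$. Put $\zeta=x_k^i-x_\nu^{j-1}$. By (4), the alternative changes the cost by exactly
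$$\mathcal E=\Psi(\zeta)-2\lambda'\zeta+J_k^i-J_\nu^{j-1},$$
where $\Psi(\zeta)$ is the least cost of steering $0$ to $\zeta$ in $N$ steps. The input-response bounds of Section 2.3 give
$$\Psi(\zeta)\ge c\Delta^{-1}|\zeta|^2,\qquad\Psi(\zeta)\ge c\Delta^{1-2n}|\zeta^{[1]}|^2. \tag{19}$$

Assume, for a contradiction, that $\mathcal E\le0$. Since $J_k^i\ge0$, (19) gives $|\zeta|\le C\Delta^{1/2}e^{-s}$. By (18), it follows that $|y_k^i-y_\nu^i|=o(1)e^{-s}$. Also $-Dy^i_t\ge ce^{-t\Delta}$ at all times. So $k$ is finite, and the time shift $\sigma=(k-\nu)\Delta$ is $o(1)$.

Let $\mu=(j-1-i)\Delta^{2n}$ and $\Lambda=|\sigma|+\mu>0$. By (17), $y^i-y^{j-1}=\mu(\gamma\rho+o(1))$ in $|\cdot|_n$. Using (10) and (16),
$$J_\nu^i-J_\nu^{j-1}-2\lambda'(x_\nu^i-x_\nu^{j-1})=2\gamma\mu\int_s^\infty\rho^2+o(1)\mu e^{-2s}.$$
Summing along iteration $i$ between $\nu$ and $k$, and using (18),
$$J_k^i-J_\nu^i-2\lambda'(x_k^i-x_\nu^i)=-\sigma\mathcal H(s)+o(1)|\sigma|e^{-2s}.$$
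Altogether,
$$\mathcal E=\Psi(\zeta)+2\gamma\mu\int_s^\infty\rho^2+2\sigma\int_s^\infty\rho\dot Y+o(1)\Lambda e^{-2s}, \tag{20}$$
$$\zeta^{[1]}=\sigma\dot Y(s)+\gamma\mu\rho(s)+o(1)\Lambda e^{-s}. \tag{21}$$

If $\sigma=0$, then (20) gives $\mathcal E>0$. Otherwise $\Lambda\ge\Delta$, and (20) gives $\Psi(\zeta)\le C\Lambda e^{-2s}$. By (19) and $n\ge2$,
$$|\zeta^{[1]}|\le C\Delta^{n-1/2}\Lambda^{1/2}e^{-s}\le C\Delta^{n-1}\Lambda e^{-s}=o(1)\Lambda e^{-s}.$$
Then (21) forces $\sigma=-\gamma\mu\rho(s)/\dot Y(s)+o(1)\Lambda$, and in particular $\Lambda\le C\mu$. Substituting in (20) and using (15),
$$\mathcal E\ge\gamma\mu\int_s^\infty\rho^2-o(1)\mu e^{-2s}>0.$$
Both cases contradict $\mathcal E\le0$. So for a small fixed $\tau$ and all small $\Delta$, the sampled LMPC produces $y^j$ for every $j\le\tau\Delta^{-2n}$.

*Step 4: the cost stays high.* Since $\rho\not\equiv0$, the output $Y$ is not optimal, and $J^0-J^*$ tends to a positive limit. By (17), $J^0-J^j\le C\tau$. After decreasing $\tau$ if necessary, at least half of the initial gap remains for all $j\le\tau\Delta^{-2n}$. Since $J^0\le C$, this proves the bound. The ratio follows from Theorem 3. ∎

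**Remark 2.** The lower bounds of Theorems 2 and 4 also hold under any constraints that contain the origin in their interior. Every plan costs at most $J^0$, so a sufficiently scaled-down initial trajectory never activates them.

## 5. EXAMPLE: DOUBLE INTEGRATOR

Let
$$A=\begin{bmatrix}1&\Delta\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\ \Delta\end{bmatrix},\qquad h=\Delta(|x|^2+u^2).$$
Without constraints, for each fixed $N\ge3$ and small $\varepsilon$, Theorems 2–4 give
$$T_{CS}=\Theta(\Delta^{-3}),\qquad T_{SS}=\Omega(\Delta^{-4}).$$

For the position direction $e=(1,0)$,
$$e'\Gamma_Ne=\frac{\Delta^3N(N-1)^2(N-2)}{12}.$$
Rosolia and Borrelli (2017b) simulate $\Delta=1$ with $\|x\|_\infty\le4$ and $|u|\le1$, using $N=2,3,4$. The corresponding values are $0$, $1$ and $6$. By Theorem 1, with $N=2$ the controller never reaches a position outside the range of its initial trajectory. This is consistent with the much larger errors that they report for $N=2$.

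For an explicit case, take $\Delta=1$, $N=2$ and $x_S=(-1,1)$. The input $u_0=-1$ reaches the origin at cost $3$. Every feasible prediction from $x_S$ ends at $\theta x_S$ for some $\theta\in[0,1]$ and costs $3+5\theta+6\theta^2$. So this trajectory is repeated forever. The feasible inputs $(-8/9,-2/9,1/9)$ overshoot the origin and cost $26/9<3$. Hence the condition $N>1$ in their Theorem 3 does not by itself imply optimality. Their version with additional interior-point hypotheses is unaffected.

## 6. CONCLUSIONS

For every controllable single-input plant of order $n\ge2$, the convex safe set reduces the worst-case number of LMPC iterations by a factor that grows polynomially with the sampling rate. For $n=2$ the exponent of the convex LMPC is exactly three, and it is set by the speed at which the safe set can expand.

For $n\ge3$ we only locate that exponent between $2n-1$ and $2n-1/(n-1)$. For the sampled safe set we prove only a lower bound. The upper bound concerns unconstrained Euler models, and its constant is not explicit because it comes from a compactness argument.
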